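\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Hel}{\mathsf{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\textbf{Robust treatment effect estimation in longitudinal trials with intermittent missingness: the worst-case cost of ignoring the mechanism}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
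A jump-to-reference analysis models the control outcomes and usually leaves the missingness mechanism unspecified. We study what this choice costs when outcomes are heavy-tailed, visits are missed intermittently, and a fraction $\varepsilon$ of the records is contaminated. The imputation model can be any family of densities. We assume missingness at random in the control group with the probability of a complete record bounded below, bounded overlap between the groups, and $k>2$ moments for the endpoint. For a model with $K$ members, we construct an estimator whose root mean squared error is at most of order $n^{-1/2}+(n^{-1}\log K+\varepsilon)^{1-1/k}$. This rate needs one further condition: gaps are rare relative to complete records, or the probability of a complete record stays above one half, or the dependence among visits is bounded. Without it we obtain a weaker exponent. For a model with Hellinger entropy of order $u^{-v}$, $v<2$, the term $n^{-1}\log K$ becomes $n^{-2/(2+v)}$. Both rates are sharp in the worst case over models of the given size. When the second term is $o(n^{-1/2})$, the estimator can be tuned so that its asymptotic risk is at most the two-sample nonparametric efficiency bound, uniformly over the mechanisms, and Wald intervals are valid if the variance is nondegenerate. We make no claim of computational efficiency.

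\medskip
\noindent\textbf{keywords:} Contamination; control-based imputation; ignorability; minimax rate; non-monotone missingness.
\end{abstract}

\section{Introduction}

\subsection{Missing and non-normal outcomes in clinical trials}

Control-based imputation evaluates a treatment by filling in missing outcomes from the distribution of the control group \citep{carpenter}. It is usually implemented with a multivariate normal model, which is hard to defend when the data contain outliers or have heavy tails. \citet{liu22} proposed a robust alternative under jump-to-reference (J2R). They fit sequential weighted robust regressions to the control group, impute conditional means, and analyze the completed data by a robust loss. Their method needs no model for why participants leave. It does need linear regressions, symmetric errors and monotone missingness, and the authors name skewed errors and intermittent missingness as directions for further work.

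Behind these directions lies a general question. Given whatever model the analyst is willing to assume for the control outcomes, how accurately can the average treatment effect (ATE) be estimated from contaminated and intermittently observed data, with no model for the missingness?

\subsection{Ignoring the missingness mechanism}

Under missingness at random (MAR), the mechanism cancels from likelihood ratios \citep{rubin}. This does not answer the question. The likelihood is not robust to outliers, and robust losses generally lose the cancellation. Moreover, a good estimate of a density need not give a root-$n$ estimate of a mean. \citet{ritov} showed that, for unrestricted outcome models, an estimator that does not use the mechanism cannot even be uniformly consistent.

Recent work treats parts of the problem. \citet{can26} and \citet{zou} obtain nonparametric convergence rates for the full-data density under non-monotone MAR. \citet{can25} and \citet{ma} allow contamination, taking missingness completely at random as the reference model. Root-$n$ methods for non-monotone patterns typically model the mechanism \citep{rrz,sun}, as does the bounded-influence method of \citet{cantoni}. The multiply robust J2R estimator of \citet{liu24} assumes monotone dropout and estimates the response probabilities.

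The closest work in spirit is that of \citet{hw}. For linear functionals of a regression function, they attain efficiency without regularity conditions on the propensity score, by balancing a convex Donsker class of regression errors. \citet{gu} use adversarial balancing weights with black-box learners. We know of no corresponding result for general outcome models under non-monotone missingness and contamination.

\subsection{Our contribution: a robust framework for general imputation models}

We give one estimator that applies to every imputation model with finite Hellinger covering numbers. The model need not be linear, symmetric, smooth or convex. Throughout, we assume MAR and positivity in the control group, bounded overlap of the treatment group with the control group, and $k>2$ moments. Under one further condition on the missingness or on the model (Assumption~\ref{a:stable}), the root mean squared error is at most a constant times
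\[
n^{-1/2}+(\rho+\varepsilon)^{1-1/k}.
\]
Here $\varepsilon$ is the contamination level and $\rho$ measures the size of the model. It is of order $n^{-1}\log K$ for a model with $K$ members, and of order $n^{-2/(2+v)}$ for a model with entropy exponent $v<2$. In both cases $\rho$ is the \emph{square} of the usual rate for estimating the density.

Lower bounds show that these two rates are sharp in the worst case over models. For finite $k$ and clean data, the root-$n$ rate is attainable uniformly over models with entropy exponent $v$ exactly when
\[
v\le 2-4/k .
\]
Whenever the second term of the rate is negligible, a suitably tuned version has asymptotic risk no larger than the two-sample nonparametric efficiency bound. This holds uniformly over the mechanisms, although the mechanism is never estimated.

The method corrects a pilot imputation one participant at a time. It keeps weights on the possible errors of the pilot and, at each step, chooses a bounded correction that works against the currently suspected error under every mechanism. Such a correction exists because the efficiency bound is a convex function of the mechanism. The construction borrows from approachability \citep{blackwell}, multiplicative weights \citep{cms}, chained experts \citep{gg}, online one-step estimation \citep{lv} and $\rho$-estimation \citep{bbs}.

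Section~\ref{s:ex} gives a motivating example. Section~\ref{s:setup} states the assumptions and reviews the existing approach. Section~\ref{s:method} defines the estimator, Section~\ref{s:theory} gives its properties, and Section~\ref{s:models} applies them to two kinds of imputation models. Section~\ref{s:concl} concludes. All proofs are in the supplementary material.

\section{A motivating example}\label{s:ex}

In the CD4 count trial analyzed by \citet{liu22}, the residuals are heavy-tailed even on the log scale, and some participants return after a missed visit. To obtain a monotone pattern, that analysis discards the measurements taken after the first gap. This can introduce bias under MAR.

For instance, let $Y_1,Y_2$ be independent and uniform on $\{-1,1\}$, and let $Y_2$ always be recorded. Suppose that $Y_1$ is missing with probability $1/4$ if $Y_2=1$, and is never missing if $Y_2=-1$. The data are MAR. After the deletion, the retained values of $Y_2$ have mean $-1/7$ given either value of $Y_1$. Sequential regression therefore estimates the control mean as $-1/7$, while the true value is zero. We seek a method that uses the records as they are and remains stable when some are wrong.

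\section{Basic setup}\label{s:setup}

Each of the two groups has $n\ge2$ participants. A participant has baseline covariates $X$, which are always observed, and outcomes $Y=(Y_1,\dots,Y_t)$. If $S\subseteq[t]=\{1,\dots,t\}$ is the set of attended visits, the record is $O=(X,S,Y_S)$. The monotone patterns are $S=[s]$, $0\le s\le t$. We say that any other pattern has a gap.

The \emph{imputation model} $\cP$ is a family of conditional densities $q(y\mid x)$ with respect to a $\sigma$-finite product measure. We write $q_S$ for the marginal density of $Y_S$. In the control group, $X$ has an arbitrary unknown density $\lambda$ with respect to a fixed $\sigma$-finite measure. For $Q=\lambda q$ and nonnegative functions $\omega=(\omega_S)$, let $\omega\cdot Q$ be the measure on records with density
\[
\omega_S(x,y_S)\,\lambda(x)\,q_S(y_S\mid x).
\]

\subsection{Jump-to-reference imputation model}

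\begin{assumption}[MAR and positivity in the control group]\label{a:mar}
A clean control record has law $\pi\cdot P$, where $P=\lambda p$ for some $p\in\cP$, $\sum_S\pi_S=1$ and $\pi_{[t]}\ge c>0$.
\end{assumption}

\begin{assumption}[Overlap]\label{a:overlap}
A clean treated record has law $\nu\cdot P$, where $\sum_S\nu_S\le\kappa$.
\end{assumption}

Nothing else is assumed about the treatment group. Suppose that its full-data density is at most $\kappa_0$ times that of $P$. Then Assumption~\ref{a:overlap} holds with $\kappa=\kappa_0$ if its missingness is at random, and with $\kappa$ equal to $\kappa_0$ times the number of patterns in general.

Let $a=a(X,Y)$ be the endpoint, for example $a=Y_t$. We impute it from the control law, given everything recorded for the participant. The ATE is
\begin{equation}\label{e:tau}
\tau=\int \E_P(a\mid X,Y_S)\,d(\nu\cdot P)-\E_P\,a=\int\Big(\sum_S\nu_S-1\Big)a\,dP .
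\end{equation}
For monotone missingness this is the J2R estimand of \citet{liu22}, whose terminology we follow. Conditioning on the whole observed history in this way is also known as copy reference.

\begin{assumption}[Moments]\label{a:mom}
For some $k\in(2,\infty]$, $\E_q(|a|^k\mid X=x)\le1$ for all $q\in\cP$ and all $x$. For $k=\infty$ this means $|a|\le1$, and $1/k=0$.
\end{assumption}

\begin{assumption}[Contamination]\label{a:cont}
All records are independent. Control records have law $\mu_0$ and treated records have law $\mu_1$, where $\mathrm{TV}(\mu_0,\pi\cdot P)\le\varepsilon$ and $\mathrm{TV}(\mu_1,\nu\cdot P)\le\varepsilon$.
\end{assumption}

Assumption~\ref{a:cont} includes Huber's gross-error model. A contaminated record may have arbitrary outcomes, covariates and pattern. The sharp rates use one more assumption; we also give results without it.

\begin{assumption}[Stability]\label{a:stable}
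One of the following is known to hold.
\begin{enumerate}
\item[(i)] The sum of $\pi_S$ over the patterns with a gap is at most $c/3$.
\item[(ii)] $c>1/2$.
\item[(iii)] For every $q\in\cP$ and $x$, the ratio of $q(\cdot\mid x)$ to some product density lies in $[1/G,G]$.
\end{enumerate}
\end{assumption}

Case (i) allows heavy dropout with occasional gaps, and includes monotone missingness. Cases (ii) and (iii) place no restriction on the shape of the incomplete patterns.

\subsection{The existing approach and its limitation}

For $Q=\lambda q$, let $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ be the inner product and norm of $L^2(Q)$, and let $E_Sh=\E_q(h\mid X,Y_S)$. Thus $E_\emptyset$ conditions on $X$ alone. Define
\begin{equation}\label{e:If}
\cI h=\sum_S\pi_SE_Sh,\qquad f=\sum_S\nu_S(a-E_Sa)-(a-E_\emptyset a).
\end{equation}
The information operator $\cI$ is self-adjoint, with spectrum in $[c,1]$. Put $V(a,Q)=V_1+V_2+V_3$, where
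\begin{equation}\label{e:V}
V_1=\inf_{z\in\mathbb R}\int(E_Sa-z)^2\,d(\nu\cdot Q),\qquad V_2=\Var_\lambda(E_\emptyset a),\qquad V_3=\ip{f}{\cI^{-1}f}.
\end{equation}
By the standard calculation for coarsened data \citep{rrz,vr}, $V(a,P)$ is the nonparametric efficiency bound for $\tau$ from two independent samples. It does not use the equality of the baseline laws that randomization provides.

The classical one-step estimator imputes $a$ from a pilot law and adds the control-group average of the imputed correction $h=\cI^{-1}f$. This correction depends on $\pi$ and $\nu$. Under our assumptions these are arbitrary measurable functions, so they cannot be estimated uniformly at any rate. We therefore need a different way to choose $h$.

\section{Proposed robust method}\label{s:method}

Let $\Hel(\mu,\mu')=\{\int(\sqrt{d\mu}-\sqrt{d\mu'})^2\}^{1/2}$ be the Hellinger distance. Let $\cN(u)\subseteq\cP$ be a smallest $u$-net of $\cP$ for the distance $\sup_x\Hel\{q(\cdot\mid x),q'(\cdot\mid x)\}$, and put $D(u)=1+\log|\cN(u)|$. Choose $r>0$ with $D(r)\le nr^2$ and an integer $J\ge1$. With $u_j=2^{-j}r$, define
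\begin{equation}\label{e:rho}
\rho=r^2+u_J+\sum_{j=1}^Ju_j\sqrt{D(u_j)/n},\qquad R=\rho+\varepsilon .
\end{equation}
We assume $R\le1$, since otherwise the estimator $0$ satisfies our rate bound. Set
\[
\gamma=\begin{cases}1&\text{under Assumption~\ref{a:stable}},\\ \{1-\log_2(1-c)\}/2&\text{otherwise.}\end{cases}
\]
In the second case we take $c<1/2$, decreasing it if necessary, so that $1/2<\gamma<1$.

Let $\psi_l(x)=\max\{-l,\min(x,l)\}$ be Huber's function. We truncate and rescale the endpoint by putting
\[
L=R^{-\gamma/k},\qquad a_L=\psi_L(a),\qquad \bar a=a_L/L .
\]
Let $F=2(\kappa+1)$. The corrections will be bounded by a number $B\ge F$. In cases (i) and (ii) of Assumption~\ref{a:stable}, take $B=6F/c$ and $B=F/(2c-1)$, respectively. In case (iii), take $B=C_3F$, with $C_3$ from Lemma~\ref{l:inv}. Without Assumption~\ref{a:stable}, take $B=F\{2(1-c)\}^\ell/(1-2c)$ with $\ell=\lceil\log_4(1/R)\rceil$. In all cases $B$ is of order $R^{\gamma-1}$.

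Finally, choose an integer $1\le M<n$ and put $\Gamma=M\sqrt n/L$. Split each group into blocks $0,\dots,M$ of size $N=\lfloor n/(M+1)\rfloor$. The estimator is computed as follows.

\begin{enumerate}
\setlength{\itemindent}{1.5em}
\item[\textbf{Step 1}.] Fit a robust pilot on block $0$ of the control group. For $q,q'\in\cN(r)$, let
\[
\Psi(q,q')=\sum_{i=1}^N\frac{q'_{S_i}-q_{S_i}}{q'_{S_i}+q_{S_i}},
\]
where the densities are evaluated at the $i$th record and $0/0=0$. Let $p_\circ$ minimize $\max_{q'}\Psi(q,q')$ over $q\in\cN(r)$. Write $\E_\circ$ and $\Cov_\circ$ for conditional moments under $p_\circ$, using any fixed conditional law where the pilot does not define one. Conditioning on $O$ means conditioning on its values $(X,Y_S)$.

\item[\textbf{Step 2}.] List the possible errors of the pilot. Put $\delta_q=\min(q/p_\circ,2)-1$, with $\delta_q=0$ where $p_\circ=0$. Let $D_j=D(u_j)+nr^2+j$ and $b_j=u_j\sqrt{n/D_j}$. The list $\cD$ consists of the zero function and the following levels:
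\begin{align*}
&\text{level }0:&&\pm\delta_q,&&q\in\cN(r);\\
&\text{level }j=1,\dots,J:&&\pm\psi_1\{(\delta_q-\delta_{q'})/b_j\},&&q\in\cN(u_j),\ q'\in\cN(u_{j-1}).
\end{align*}
The initial weight $w_1$ gives mass $1/2$ to zero and spreads mass $2^{-j-2}$ evenly over level $j$.

\item[\textbf{Step 3}.] In each of the blocks $1,\dots,M$, start from $w_1$ and process the pairs $(O_{0i},O_{1i})$ of control and treated records for $i=1,\dots,N$. Let $\bar d_i$ be the $w_i$-weighted average of $\cD$. Choose a function $h_i$ with $|h_i|\le B$ such that
\begin{equation}\label{e:game}
\ip{f-\cI h_i}{\bar d_i}+\frac{\ip{h_i}{\cI h_i}-\ip{f}{\cI^{-1}f}}{2\Gamma}\le\eta(\bar d_i)
\quad\text{for all admissible }(\lambda,\pi,\nu).
\end{equation}
Here \eqref{e:If} is evaluated at $Q=\lambda p_\circ$ and the endpoint $\bar a$. Admissible means that $\lambda$ is a density and that $\pi,\nu$ obey the pointwise constraints in Assumptions~\ref{a:mar} and \ref{a:overlap}, and in Assumption~\ref{a:stable}(i) if that case is used. The tolerance is $\eta=0$ under Assumption~\ref{a:stable}, and $\eta(d)=B(R+\|d\|^2)$ otherwise. Compute
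\begin{align}
Z_i&=\E_\circ(\bar a\mid O_{1i})-\E_\circ(\bar a\mid X_{0i})+\E_\circ(h_i\mid O_{0i})-\E_\circ(h_i\mid X_{0i}),\label{e:Z}\\
U_i(d)&=\Cov_\circ(\bar a,d\mid O_{1i})-\Cov_\circ(\bar a,d\mid X_{0i})-\E_\circ(h_i\mid O_{0i})\E_\circ(d\mid O_{0i}),\label{e:U}
\end{align}
and update the weight of every $d\in\cD$ by
\begin{equation}\label{e:update}
w_{i+1}(d)=w_i(d)\Big\{1+\frac{U_i(d)}{12B}-\frac{\E_\circ(d^2\mid X_{0i})}{2}\Big\}.
\end{equation}
The estimate from the block is $T=(L/N)\sum_iZ_i$.

\item[\textbf{Step 4}.] Combine the block estimates as $\hat\tau=M^{-1}\sum_mT_m$. If $M\ge2$, estimate the variance by $\hat{\mathbb V}=\{M(M-1)\}^{-1}\sum_m(T_m-\hat\tau)^2$.
\end{enumerate}

The quantity $\ip{f-\cI h_i}{d}$ is the bias that would be left uncorrected if the pilot erred in the direction $d$, and $U_i(d)$ estimates it. Thus \eqref{e:update} moves weight to the errors that have been undercorrected so far.

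\begin{remark}[Choice of the correction]\label{r:h}
Lemma~\ref{l:game} shows that \eqref{e:game} always has a solution. When $c>1/2$, one solution is simply
\[
h_i=\psi_B(\Gamma\bar d_i).
\]
To avoid questions of measurable selection, we compute $\bar d_i$ after rounding the normalized weights down to multiples of $1/(n|\cD|)$. It then takes finitely many values and differs from the exact average by at most $1/n$.
\end{remark}

\section{Theoretical properties and optimality}\label{s:theory}

Write $\Delta_n=(\rho+\varepsilon)^{\gamma(1-1/k)}$. Constants $C$ depend only on $c$, $\kappa$ and $k$, and also on $t$ and $G$ when Assumption~\ref{a:stable}(iii) is used.

\begin{theorem}\label{t:rate}
Under Assumptions~\ref{a:mar}--\ref{a:cont}, the estimator with $M=1$ satisfies
\[
\{\E(\hat\tau-\tau)^2\}^{1/2}\le C\,(n^{-1/2}+\Delta_n).
\]
If Assumption~\ref{a:stable} also holds, then $\Delta_n=(\rho+\varepsilon)^{1-1/k}$. If moreover $k=\infty$, the estimator does not use the value of $\varepsilon$.
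\end{theorem}

For a model with $K\ge2$ members, take $r^2=(1+\log K)/n$ and $u_J\le r^2$; then $\rho\le3r^2$. If $D(u)\lesssim u^{-v}$ for $u\le1$, take $r\asymp n^{-1/(2+v)}$ and $u_J\asymp n^{-1/v}$. Summing the series in \eqref{e:rho} gives
\begin{equation}\label{e:rates}
\rho\lesssim n^{-2/(2+v)}\ \ (v<2),\qquad \rho\lesssim n^{-1/2}\log n\ \ (v=2),\qquad \rho\lesssim n^{-1/v}\ \ (v>2).
\end{equation}

In the next theorem the model, the laws, the mechanisms and $\varepsilon$ may all change with $n$, as long as the quantities on which $C$ depends stay fixed. The conclusions are therefore uniform.

\begin{theorem}\label{t:eff}
Suppose that Assumptions~\ref{a:mar}--\ref{a:cont} hold and $\sqrt n\,\Delta_n\to0$. Choose $M\to\infty$ with $M^2\sqrt n\,\Delta_n\to0$. Then
\[
n\,\E(\hat\tau-\tau)^2\le V(a,P)+o(1).
\]
If also $V_1(a,P)$ is bounded away from zero, then
\[
(\hat\tau-\tau)/\hat{\mathbb V}^{1/2}\xrightarrow{d}\mathrm N(0,1),\qquad n\hat{\mathbb V}\le V(a,P)+o_{\pr}(1).
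\]
\end{theorem}

\begin{remark}[A single mean under MAR]
Deleting the treated record from \eqref{e:Z} and \eqref{e:U} and putting $\nu=0$ gives an estimator of $-\E_Pa$. Theorem~\ref{t:rate} and the risk bound of Theorem~\ref{t:eff} hold for it with the same proofs.
\end{remark}

For the lower bounds, let $\mathcal R(\cP)$ be the minimax root mean squared error for $\tau$ over all laws that satisfy Assumptions~\ref{a:mar}--\ref{a:cont} with monotone missingness. Such laws also satisfy Assumption~\ref{a:stable}(i).

\begin{theorem}\label{t:lower}
Let $c\le3/4$, $\kappa\ge2$, $k\in(2,\infty]$ and $0\le\varepsilon\le1/2$. There is a universal constant $c_0>0$ such that, for every $n$, each of the following holds for some two-visit model $\cP$ with endpoint $Y_2$.
\begin{enumerate}
\item[(a)] Given $K\ge3$: $|\cP|\le K$ and $\mathcal R(\cP)\ge c_0\min\{1,\ n^{-1/2}+(n^{-1}\log K+\varepsilon)^{1-1/k}\}$.
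\item[(b)] Given $v>0$: $D(u)\le3+u^{-v}$ for all $u$, and $\mathcal R(\cP)\ge c_0\{n^{-1/2}+(n^{-2/(2+v)}+\varepsilon)^{1-1/k}\}$.
\item[(c)] Given $v>2$ and $k=\infty$: $D(u)\le3+u^{-v}$ for all $u$, and $\mathcal R(\cP)\ge c_0(n^{-1/v}+\varepsilon)$.
\end{enumerate}
\end{theorem}

Under Assumption~\ref{a:stable}, Theorem~\ref{t:rate} is thus sharp in the worst case for finite models, for $v<2$, and for $v>2$ with a bounded endpoint. For finite $k$ and $\varepsilon=0$, part (b) and \eqref{e:rates} give the threshold $v\le2-4/k$ stated in the introduction. A particular model can of course be easier than the worst one of its size.

The terms that involve the size of the model come from examples in which all treated records are complete. If $\pi$ were known there, inverse probability weighting would converge at rate $n^{-1/2}$. These terms are therefore the cost of not knowing the mechanism.

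\section{Examples of imputation models}\label{s:models}

\begin{example}[Sequential regression with skewed errors]\label{x:seq}
Fix $t$, and let $X$ lie in a bounded subset of a Euclidean space. Suppose that the control outcomes satisfy
\[
Y_s=H_{s-1}^{\mathrm T}\alpha_{s-1}+e_s,\qquad H_{s-1}=(X^{\mathrm T},Y_1,\dots,Y_{s-1})^{\mathrm T},
\]
with coefficients in a bounded set. The errors are independent of each other and of $X$. Each has an unknown unimodal density bounded by $A_0$, and $\E|e_s|^k\le A_0$ for a finite $k>2$. The densities may be skewed or discontinuous.

Section~\ref{s:entropy} shows that $D(u)\lesssim1/u$ and that a constant multiple of $Y_t$ satisfies Assumption~\ref{a:mom}. Under Assumptions~\ref{a:mar}, \ref{a:overlap}, \ref{a:cont} and \ref{a:stable}, the ATE on $Y_t$ is therefore estimated with error at most of order
\[
n^{-1/2}+(n^{-2/3}+\varepsilon)^{1-1/k}.
\]
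Theorem~\ref{t:eff} applies if $k>4$ and $\varepsilon^{1-1/k}=o(n^{-1/2})$, which covers $t_5$ errors. This handles skewness and intermittent missingness together in the sequential model of \citet{liu22}. In exchange, we assume independent unimodal errors, positivity and overlap, which they do not.
\end{example}

\begin{example}[Generative models with many parameters]
Suppose that $D(u)\lesssim d_n\log(n/u)$ for $u\le1$. This holds for a family indexed by the unit ball of $\mathbb R^{d_n}$ that is H\"older continuous in the distance of Section~\ref{s:method}, with a fixed exponent and a constant polynomial in $n$. The parameters need not be identifiable, and the densities need not be differentiable. Then $\rho\lesssim d_n\log n/n$. For a bounded endpoint under Assumptions~\ref{a:mar}--\ref{a:stable}, Theorem~\ref{t:eff} applies if $d_n\log n=o(\sqrt n)$ and $\varepsilon=o(n^{-1/2})$. If $d_n$ is fixed and $\varepsilon=0$, it applies without Assumption~\ref{a:stable} for every $c>0$, because $\gamma>1/2$.
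\end{example}

\section{Conclusion}\label{s:concl}

Under Assumptions~\ref{a:mar}--\ref{a:stable}, an unspecified missingness mechanism costs no more in the rate than an additional fraction $\rho$ of contaminated records, where $\rho$ depends only on the size of the imputation model. For finite models and entropy exponents below two, this cost is unavoidable in the worst case. When it and the contamination are negligible, the analyst can match the nonparametric efficiency bound without estimating the mechanism.

Several limitations remain. The estimator works with nets of the model, which are usually exponentially large, and we have not evaluated it numerically. We do not claim that the exponent $\gamma<1$ is sharp. Our contamination model does not cover an adversary who inspects the whole sample before altering it. Finally, the constants deteriorate as positivity or overlap weakens.

\newpage
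\begin{center}\textbf{\Large Supplementary material}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\setcounter{lemma}{0}\renewcommand{\thelemma}{S\arabic{lemma}}

Section~\ref{s:prelim} treats the pilot and the existence of the correction. Section~\ref{s:upper} proves Theorems~\ref{t:rate} and \ref{t:eff}, Section~\ref{s:low} proves Theorem~\ref{t:lower}, and Section~\ref{s:entropy} verifies Example~\ref{x:seq}.

\section{The pilot and the correction}\label{s:prelim}

The symbol $\xi$, with or without a subscript, denotes a nonnegative random variable with $\pr(\xi>x)\le e^{-x}$. If $W>0$ has mean at most one, then $(\log W)_+$ is such a variable. Note also that $nR\ge nr^2\ge D(r)\ge1$.

Since $\pi_S$ depends only on $(X,Y_S)$, we have $\ip{\cI h}{d}=\sum_S\E_Q(\pi_SE_Sh\,E_Sd)$. Together with $(I-\cI)h=\sum_{S\ne[t]}\pi_S(h-E_Sh)$, this gives
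\begin{equation}\label{e:basic}
c\|h\|^2\le\ip{h}{\cI h}\le\|h\|^2,\qquad\|\cI h\|_\infty\le\|h\|_\infty,\qquad\|(I-\cI)h\|_\infty\le2(1-c)\|h\|_\infty .
\end{equation}
By Cauchy--Schwarz,
\[
\Big\|\sum_S\nu_S(a-E_Sa)\Big\|^2\le\kappa\sum_S\E_Q\{\nu_S(a-E_Sa)^2\}\le\kappa^2\|a\|^2 .
\]
Hence $\|f\|\le(\kappa+1)\|a\|$, and each $V_j(\cdot,Q)^{1/2}$ is a seminorm bounded by $C\|\cdot\|$.

\begin{lemma}\label{l:change}
For finite measures $\mu,\mu'$ with $\Hel(\mu,\mu')\le\delta$ and bounded $\varphi$,
\[
\Big|\int\varphi\,d(\mu-\mu')\Big|\le2\delta\|\varphi\|_{L^2(\mu')}+\delta^2\|\varphi\|_\infty,\qquad
\|\varphi\|_{L^2(\mu)}\le\|\varphi\|_{L^2(\mu')}+\delta\|\varphi\|_\infty .
\]
Moreover, $\Hel^2(\omega\cdot Q,\omega\cdot Q')\le\|\sum_S\omega_S\|_\infty\,\Hel^2(Q,Q')$.
\end{lemma}

\begin{proof}
In terms of densities, $\mu-\mu'=2\sqrt{\mu'}(\sqrt\mu-\sqrt{\mu'})+(\sqrt\mu-\sqrt{\mu'})^2$. This gives the first bound, and the second is the triangle inequality. For the third, use $(\sqrt{q_S}-\sqrt{q'_S})^2\le\int(\sqrt q-\sqrt{q'})^2dy_{S^c}$, multiply by $\lambda\omega_S$, integrate, and sum over $S$.
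\end{proof}

Put $P_\circ=\lambda p_\circ$ and define
\[
\zeta^2=\Hel^2(P_\circ,P)+nR/N,\qquad\theta=LB\zeta^2 .
\]
Then $\zeta^2\ge R$, $N\zeta^2\ge1$ and $\Delta_n\le C\theta$. Since $\Hel^2\le2\,\mathrm{TV}$, Lemma~\ref{l:change} gives
\begin{equation}\label{e:close}
\Hel(\mu_0,\pi\cdot P_\circ)+\Hel(\mu_1,\nu\cdot P_\circ)\le C\zeta .
\end{equation}

\begin{lemma}\label{l:pilot}
$(\E\zeta^4)^{1/2}\le CMR$ and $(\E\theta^2)^{1/2}\le CM\Delta_n$.
\end{lemma}

\begin{proof}
Take $q^*\in\cN(r)$ within distance $r$ of $p$, and fix $q\in\cN(r)$. Let $\mu^*=\pi\cdot(\lambda q^*)$ and $\mu^q=\pi\cdot(\lambda q)$, both probability measures. Put $\varphi=(q_S-q_S^*)/(q_S+q_S^*)$ and $\chi(q)=\int\varphi^2d(\mu^q+\mu^*)$. The factor $\lambda\pi_S$ is common to the two measures, so
\[
\int\varphi\,d(\mu^q+\mu^*)=0,\qquad\int\varphi\,d(\mu^q-\mu^*)=\chi(q).
\]
Thus $\int\varphi\,d\mu^*=-\chi(q)/2$. Keeping only the complete pattern shows that $\chi(q)\ge c\,\Hel^2(\lambda q,\lambda q^*)$.

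We have $\Hel^2(\mu_0,\mu^*)\le CR$. By Lemma~\ref{l:change}, under $\mu_0$,
\[
\E\varphi\le-\chi(q)/4+CR,\qquad\E\varphi^2\le2\chi(q)+CR .
\]
As $e^x\le1+x+x^2$ for $|x|\le1$, it follows that $\E e^{\varphi/16}\le\exp\{-\chi(q)/128+CR\}$. Take the product over the $N$ records and sum over $q$. Since $D(r)\le nR$, we obtain, simultaneously for all $q\in\cN(r)$,
\[
\Psi(q^*,q)\le-N\chi(q)/8+C(nR+\xi).
\]
By antisymmetry and the definition of $p_\circ$,
\[
-\Psi(q^*,p_\circ)\le\max_q\Psi(p_\circ,q)\le\max_q\Psi(q^*,q)\le C(nR+\xi).
\]
Hence $\chi(p_\circ)\le C(nR+\xi)/N$, and so $\zeta^2\le C(nR+\xi)/N$. The claims follow because $n/N\le4M$ and $LBR\le C\Delta_n$.
\end{proof}

From now on the objects in \eqref{e:If} refer to $P_\circ$ and $\bar a$, unless stated otherwise. In particular,
\begin{equation}\label{e:fbound}
|f|\le F\le B,\qquad V_\circ:=\ip{f}{\cI^{-1}f}\le C/L^2 .
\end{equation}
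Inverting $\cI$ by a Neumann series, and explicitly for monotone patterns, is classical \citep{rrz}. We need the following uniform bounds.

\begin{lemma}\label{l:inv}
In cases (i), (ii) and (iii) of Assumption~\ref{a:stable}, the norm of $\cI^{-1}$ on $L^\infty(P_\circ)$ is at most $6/c$, $1/(2c-1)$ and a constant $C_3=C_3(c,t,G)\ge1$, respectively.
\end{lemma}

\begin{proof}
Fix $g$ with $|g|\le1$.

(i) Write $\pi_s,E_s$ for $\pi_{[s]},E_{[s]}$, and let $\cI_0=\sum_{s=0}^t\pi_sE_s$. Starting from $\beta_t=1/\pi_t$ and $g_t=g$, define backwards
\[
\bar\beta_s=E_s\beta_{s+1},\qquad g_s=E_s(\beta_{s+1}g_{s+1})/\bar\beta_s,\qquad\beta_s=\bar\beta_s/(1+\pi_s\bar\beta_s).
\]
Then $|g_s|\le1$ and $0\le\pi_s\beta_s\le1$. Starting from $z_{-1}=0$, define forwards
\[
m_s=\beta_s(g_s-z_{s-1}),\qquad z_s=z_{s-1}+\pi_sm_s .
\]
Each $z_s$ is a convex combination of $z_{s-1}$ and $g_s$, so $|z_s|\le1$. Also
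\[
E_sm_{s+1}=\bar\beta_s(g_s-z_s)=\bar\beta_s(1-\pi_s\beta_s)(g_s-z_{s-1})=m_s .
\]
Therefore $\cI_0m_t=\sum_s\pi_sm_s=z_t=g$, and $|m_t|\le2/c$. The operator $\cI_0$ is injective because $\ip{h}{\cI_0h}\ge c\|h\|^2$, so its inverse has norm at most $2/c$. Since $\cI-\cI_0$ has norm at most $c/3$, a Neumann series gives the bound $6/c$.

(ii) This follows from the last inequality in \eqref{e:basic}.

(iii) Let $h=\cI^{-1}g\in L^2$. Multiply $\cI h=g$ by $h$ and apply $E_S$. The term of a pattern $S'\supseteq S$ equals $E_S\{\pi_{S'}(E_{S'}h)^2\}\ge0$, and that of $S'=[t]$ is at least $cE_Sh^2$. Applying Cauchy--Schwarz to the other terms gives
\[
c\,(E_Sh^2)^{1/2}\le1+\sum_{S'\not\supseteq S}(E_SE_{S'}h^2)^{1/2}.
\]
Conditional expectations of a nonnegative function under $p_\circ$ and under the product density differ by a factor of at most $G^2$. Under the product density, $E_SE_{S'}=E_{S\cap S'}$. Hence $E_SE_{S'}h^2\le G^6E_{S\cap S'}h^2$. In the sum, $S\cap S'$ is a proper subset of $S$. Induction on $|S|$ therefore bounds every $E_Sh^2$, and $S=[t]$ gives the claim.
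\end{proof}

\begin{lemma}\label{l:game}
For every bounded $d$, there is one function $h$ with $|h|\le B$ that satisfies \eqref{e:game}, with $d$ in place of $\bar d_i$, for all admissible $(\lambda,\pi,\nu)$. In case (ii), $h=\psi_B(\Gamma d)$ is such a function.
\end{lemma}

\begin{proof}
Parametrize the admissible triples by $z=(\lambda,\lambda\pi,\lambda\nu)$. All constraints are linear in $z$, so these points form a convex set. Let $\Phi(h,z)$ be the left side of \eqref{e:game} minus the right side.

For fixed bounded $g$ and $g'$, the quantities $\ip{f}{g}$, $\ip{g}{\cI g'}$ and $\|g\|^2$ are linear in $z$. Consequently
\begin{equation}\label{e:var}
\ip{f}{\cI^{-1}f}=\sup_{g\text{ bounded}}\{2\ip{f}{g}-\ip{g}{\cI g}\}
\end{equation}
is convex in $z$, and $\Phi$ is concave in $z$.

Let $h$ range over the ball of radius $B$ in $L^\infty$ of the dominating measure. This ball is weak-$*$ compact. For each $z$, the function $\Phi(\cdot,z)$ is convex and continuous on $L^2(\lambda p_\circ)$, so it is weak-$*$ lower semicontinuous on the ball. The minimax theorem of \citet{fan} states that $\min_h\sup_z\Phi=\sup_z\min_h\Phi$ when $\Phi$ is convex and lower semicontinuous in $h$ on a compact convex set, and concave in $z$. It is therefore enough to find, for each $z$ separately, an $h$ in the ball with $\Phi(h,z)\le0$.

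Under Assumption~\ref{a:stable}, take $h=\cI^{-1}f$. It lies in the ball by Lemma~\ref{l:inv}, and it gives $\Phi=0$. Otherwise take
\begin{equation}\label{e:neumann}
h^{(\ell)}=\sum_{j<\ell}(I-\cI)^jf .
\end{equation}
By \eqref{e:basic}, $|h^{(\ell)}|\le B$ and
\[
\|f-\cI h^{(\ell)}\|=\|(I-\cI)^\ell f\|\le F(1-c)^\ell\le B2^{-\ell}\le B\sqrt R .
\]
Thus $\ip{f-\cI h^{(\ell)}}{d}\le\eta(d)$. Also $\ip{h^{(\ell)}}{\cI h^{(\ell)}}=\ip{f}{\{I-(I-\cI)^\ell\}^2\cI^{-1}f}\le\ip{f}{\cI^{-1}f}$. Again $\Phi\le0$.

For the last claim, put $g=\Gamma d$, $h=\psi_B(g)$ and $h^*=\cI^{-1}f$. Expanding the inner products gives
\[
2\Gamma\,\Phi(h,z)=-2\ip{g-h}{\cI h-f}-\ip{h-h^*}{\cI(h-h^*)} .
\]
Where $g>h$ we have $h=B$, so $\cI h\ge(2c-1)B=F\ge f$. Where $g<h$, likewise $\cI h\le f$. Both terms on the right are therefore nonpositive.
\end{proof}

\section{Risk bounds for the ATE estimator}\label{s:upper}

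In the next two lemmas we condition on the pilot and consider one block. We write $\E_{i-1}$ for expectation given the first $i-1$ pairs, and $[W]_m$ for the $L^m$ norm of a random variable $W$ given the pilot. Put
\[
v_i=\ip{h_i}{\cI h_i},\qquad\bar v=N^{-1}\sum_iv_i,\qquad\bar h=N^{-1}\sum_ih_i .
\]

\begin{lemma}\label{l:regret}
We have $[(\bar v-V_\circ)_+]_4\le C\Gamma B\zeta^2$ and, for every $d\in\cD$,
\[
[\ip{f-\cI\bar h}{d}]_4\le\frac{V_\circ}{2\Gamma}+CB\Big\{\|d\|^2+\zeta^2+\frac{\log(1/w_1(d))}{N}\Big\}.
\]
\end{lemma}

\begin{proof}
Integrate the first term of $U_i(d)$ against $\nu\cdot P_\circ$ and the other two against $\pi\cdot P_\circ$. By \eqref{e:If}, the result is $\ip{f-\cI h_i}{d}$. Each term is bounded by $B$ times a conditional root mean square of $d$. It therefore has supremum at most $B$, and $L^2$ norm at most $CB\|d\|$ under the corresponding measure. Lemma~\ref{l:change} and \eqref{e:close} give
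\begin{equation}\label{e:Umom}
|\E_{i-1}U_i(d)-\ip{f-\cI h_i}{d}|\le CB(\zeta\|d\|+\zeta^2),\qquad\E_{i-1}U_i(d)^2\le CB^2(\|d\|^2+\zeta^2).
\end{equation}
The variable $\E_\circ(d^2\mid X_{0i})$ lies in $[0,1]$, and its mean is within $\varepsilon$ of $\|d\|^2$. Write the factor in \eqref{e:update} as $1+x_i(d)$. Then $-3/4\le x_i(d)\le1/4$, and
\[
\E_{i-1}x_i(d)\le\frac{\ip{f-\cI h_i}{d}}{12B}-\frac{\|d\|^2}{4}+C\zeta^2 .
\]

\emph{Upper bound for the total weight.} Let $W_i=\sum_dw_i(d)$, so that $W_1\le1$, and let $d_i^*=\sum_dw_i(d)d/W_i$. By \eqref{e:game} at the true $(\lambda,\pi,\nu)$ and Remark~\ref{r:h},
\[
\ip{f-\cI h_i}{d_i^*}\le\frac{V_\circ-v_i}{2\Gamma}+B(R+\|d_i^*\|^2+4/n).
\]
Average the bound on $\E_{i-1}x_i(d)$ with the weights $w_i(d)/W_i$, and apply Jensen's inequality to $\|d\|^2$. This yields
\[
\E_{i-1}\frac{W_{i+1}}{W_i}\le\exp\Big\{\frac{V_\circ-v_i}{24B\Gamma}+C\zeta^2\Big\}.
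\]
The right side is determined by the first $i-1$ pairs. Dividing $W_{i+1}$ by the product of these bounds up to step $i$ gives a supermartingale, so
\begin{equation}\label{e:Wup}
\log W_{N+1}\le\frac{N(V_\circ-\bar v)}{24B\Gamma}+CN\zeta^2+\xi .
\end{equation}

\emph{Lower bound for one weight.} For $x\ge-3/4$ we have $(1+x)^{-1}\le1-x+4x^2$. By \eqref{e:Umom},
\[
\E_{i-1}\frac{w_i(d)}{w_{i+1}(d)}\le\exp\Big\{-\frac{\ip{f-\cI h_i}{d}}{12B}+C(\|d\|^2+\zeta^2)\Big\}.
\]
The same supermartingale argument gives
\begin{equation}\label{e:wlow}
\log w_{N+1}(d)\ge\log w_1(d)+\frac{N\ip{f-\cI\bar h}{d}}{12B}-CN(\|d\|^2+\zeta^2)-\xi_d .
\end{equation}

Since $w_{N+1}(d)\le W_{N+1}$, inequalities \eqref{e:Wup} and \eqref{e:wlow} imply
\[
\ip{f-\cI\bar h}{d}+\frac{\bar v-V_\circ}{2\Gamma}\le CB\Big\{\|d\|^2+\zeta^2+\frac{\log(1/w_1(d))+\xi+\xi_d}{N}\Big\}.
\]
Recall that $1/N\le\zeta^2$. The choice $d=0$ proves the first claim. Applying the inequality to $d$ and $-d$, and using $\bar v\ge0$, proves the second.
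\end{proof}

\begin{lemma}\label{l:block}
The block estimate satisfies $T-\tau=A+\beta$, where $A$ has conditional mean zero and
\begin{gather}
[\beta]_4\le C\{(M\sqrt n)^{-1}+\theta\},\qquad\sqrt N\,[A]_4\le C(1+M\sqrt n\,\theta),\label{e:b1}\\
V_1(a_L,P_\circ)^{1/2}-C\sqrt n\,\theta\le\sqrt N\,[A]_2\le V(a_L,P_\circ)^{1/2}+C\{(M\sqrt n\,\theta)^{1/2}+\sqrt n\,\theta\}.\label{e:b2}
\end{gather}
\end{lemma}

\begin{proof}
Let $A=(L/N)\sum_i(Z_i-\E_{i-1}Z_i)$ and $\beta=T-\tau-A$.

\emph{Reduction of the bias.} Let $\bar\tau$ be \eqref{e:tau} with $\bar a$ in place of $a$. By Assumption~\ref{a:mom}, $|L\bar\tau-\tau|\le(\kappa+1)\E_P|a-a_L|\le C\Delta_n$. Under the clean laws, the first two terms of $Z_i$ have total mean $\bar\tau-\int f\,dP$, and the last two have total mean $\int(\cI h_i-E_\emptyset h_i)\,dP$. Now $\int f\,dP_\circ=0$. Also $\int E_\emptyset h_i\,dP=\int\cI h_i\,dP_\circ$, because $P$ and $P_\circ$ have the same baseline law. Contamination changes the mean of $Z_i$ by at most $CB\varepsilon$. Hence
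\[
\Big|\E_{i-1}Z_i-\bar\tau-\int(\cI h_i-f)\,d(P-P_\circ)\Big|\le CB\varepsilon .
\]
Pointwise, $p-p_\circ(1+\delta_p)=(p-2p_\circ)_+\le2(\sqrt p-\sqrt{p_\circ})^2$. Since $|\cI h_i-f|\le2B$, we obtain
\begin{equation}\label{e:beta}
|\beta|\le L\,|\ip{f-\cI\bar h}{\delta_p}|+C\theta .
\end{equation}

\emph{Chaining.} The map $x\mapsto\min(x^2,2)$ is $3$-Lipschitz, so $\|\delta_q-\delta_{q'}\|\le3\Hel(\lambda q,\lambda q')$. Choose $q_j\in\cN(u_j)$ within distance $u_j$ of $p$, for $0\le j\le J$. Put $l_j=\delta_{q_j}-\delta_{q_{j-1}}$ and $d_j=\psi_1(l_j/b_j)\in\cD$. Then $\|l_j\|\le9u_j$, and
\[
\delta_p=\delta_{q_0}+\sum_{j=1}^Jb_jd_j+\Big\{\sum_{j=1}^J(l_j-b_jd_j)+\delta_p-\delta_{q_J}\Big\}.
\]
The definitions of $b_j$ and $D_j$, together with $n^{-1/2}\le r$, give
\[
b_j\le2^{-j},\qquad\sum_j\frac{u_j^2}{b_j}=\sum_j\frac{b_jD_j}{n}=\sum_ju_j\sqrt{D_j/n}\le C\rho .
\]
Because $|l_j-b_jd_j|\le l_j^2/b_j$, the expression in braces has $L^1(P_\circ)$ norm at most $C\rho$. For the remaining terms,
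\[
\|\delta_{q_0}\|\le C\zeta,\quad\log\frac1{w_1(\delta_{q_0})}\le Cnr^2,\quad\|d_j\|^2\le\frac{81D_j}{n},\quad\log\frac1{w_1(d_j)}\le CD_j .
\]
These functions are fixed given the pilot. Lemma~\ref{l:regret} and Minkowski's inequality therefore give
\[
[\ip{f-\cI\bar h}{\delta_p}]_4\le V_\circ/\Gamma+CB(\zeta^2+n\rho/N)\le V_\circ/\Gamma+CB\zeta^2 .
\]
By \eqref{e:fbound}, $LV_\circ/\Gamma\le C/(M\sqrt n)$. With \eqref{e:beta}, this proves the bound on $\beta$.

\emph{Variance.} The treated and control parts of $Z_i$ are conditionally independent. By Lemma~\ref{l:change}, applied in both directions, the standard deviation of the treated part is within $C\zeta$ of $V_1(\bar a,P_\circ)^{1/2}$. Under $\pi\cdot P_\circ$, the variable $\E_\circ(h_i\mid O)-\E_\circ(h_i\mid X)$ has mean zero given $X$ and second moment at most $v_i$. So, again by Lemma~\ref{l:change}, the control part has conditional standard deviation at most $\{V_2(\bar a,P_\circ)+v_i\}^{1/2}+CB\zeta$. Writing $\sigma^2=(L^2/N)\sum_i\Var_{i-1}(Z_i)$, we get
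\[
V_1(a_L,P_\circ)^{1/2}-CL\zeta\le\sigma\le V(a_L,P_\circ)^{1/2}+L(\bar v-V_\circ)_+^{1/2}+CLB\zeta .
\]
Here $LB\zeta=\theta/\zeta\le\sqrt n\,\theta$, and Lemma~\ref{l:regret} gives $L^2[(\bar v-V_\circ)_+]_4\le CM\sqrt n\,\theta$. As $\sqrt N[A]_2=[\sigma]_2$, this proves \eqref{e:b2}.

Finally, the Burkholder--Rosenthal inequality \citep[Theorem~2.11]{hh} bounds the $L^4$ norm of a martingale, up to a constant, by the $L^4$ norms of the square root of its conditional variance and of its largest increment. Thus $\sqrt N[A]_4\le C([\sigma]_4+LB/\sqrt N)$. We have $LB/\sqrt N\le\sqrt n\,\theta$. Also $V(a_L,P_\circ)\le C$, since $p_\circ\in\cP$ satisfies Assumption~\ref{a:mom}. This completes \eqref{e:b1}.
\end{proof}

\subsection{Proof of Theorem~\ref{t:rate}}

For $M=1$ we have $N\ge n/3$, and \eqref{e:b1} gives $[\hat\tau-\tau]_2\le C(n^{-1/2}+\theta)$. Square this bound and integrate over the pilot using Lemma~\ref{l:pilot}. If Assumption~\ref{a:stable} holds and $k=\infty$, then $L=1$, $\eta=0$, and neither $B$ nor $\Gamma$ involves $\varepsilon$. \qed

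\subsection{Proof of Theorem~\ref{t:eff}}

We first compare the variance at the pilot with the variance at the truth.

\begin{lemma}\label{l:cont}
Suppose that $\Hel(P_\circ,P)\to0$, and that $L\to\infty$ if $k<\infty$. Then $V_j(a_L,P_\circ)-V_j(a,P)\to0$ for $j=1,2,3$, uniformly under Assumptions~\ref{a:mar}--\ref{a:mom}.
\end{lemma}

\begin{proof}
For finite $k$, the seminorm bound following \eqref{e:basic} lets us replace both endpoints by $\psi_{L_0}(a)$, where $L_0\le L$ is fixed. This changes each $V_j^{1/2}$ by at most $CL_0^{1-k/2}$. It thus suffices to treat an endpoint with a fixed bound.

For bounded $g$, we have $p_S(E_S^pg-E_S^{p_\circ}g)=\int(g-E_S^{p_\circ}g)(p-p_\circ)\,dy_{S^c}$, where the superscript indicates the law. Consequently
\[
\sum_S\int\omega_S\,|E_S^pg-E_S^{p_\circ}g|\,dP\le2\|g\|_\infty\Big\|\sum_S\omega_S\Big\|_\infty\|P-P_\circ\|_1 .
\]
It follows that $V_1$, $V_2$ and the expression in braces in \eqref{e:var} change by $O(\|P-P_\circ\|_1)$ between the two laws. The constant depends only on $\kappa$ and the bounds on the endpoint and on $g$.

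At either law, the supremum in \eqref{e:var} is attained up to $(1-c)^{2\ell}\|f\|^2/c$ by the function \eqref{e:neumann}, for any $\ell$. That function is bounded by $2^\ell\|f\|_\infty$. Letting first $\|P-P_\circ\|_1\to0$ and then $\ell\to\infty$ proves the claim for $V_3$.
\end{proof}

Given the pilot, the blocks are independent and identically distributed. Hence $[\hat\tau-\tau]_2\le M^{-1/2}[A]_2+[\beta]_2$. Lemma~\ref{l:pilot} and the choice of $M$ give $M\sqrt n\,\theta\to0$ in $L^2$, and so $\Hel(P_\circ,P)\to0$ in probability. Since $\Delta_n\ge1/n$, we have $M=o(n^{1/4})$ and $MN/n\to1$. Lemma~\ref{l:block} now gives
\[
\sqrt n\,[\hat\tau-\tau]_2\le V(a_L,P_\circ)^{1/2}+o_{L^2}(1).
\]
The variable $V(a_L,P_\circ)$ is bounded, and by Lemma~\ref{l:cont} it equals $V(a,P)+o_\pr(1)$. This proves the risk bound.

By the same lemmas, the conditional moments of $T$ given the pilot satisfy
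\begin{gather*}
\sqrt n\,|\E T-\tau|=o_\pr(1),\qquad N^2\,\E(T-\E T)^4\le C+o_\pr(1),\\
V_1(a,P)-o_\pr(1)\le N\Var(T)\le V(a,P)+o_\pr(1).
\end{gather*}
If $V_1(a,P)$ is bounded away from zero, Lyapunov's theorem applies conditionally to $T_1,\dots,T_M$. Chebyshev's inequality shows that $M\hat{\mathbb V}/\Var(T)\to1$ in probability. The remaining claims follow by Slutsky's lemma and integration over the pilot. \qed

\section{Proof of Theorem~\ref{t:lower}}\label{s:low}

We use Le Cam's inequality in the following form. If $\tau$ takes two values a distance $\delta$ apart under two mixtures of admissible laws, and the mixtures have $\chi^2$ divergence at most one, then the minimax risk is at least $\delta/4$. It suffices to give a separate model for each term in the bounds and then to use the model for the largest term. In every construction the treated records are complete and have the same law under all hypotheses.

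\emph{Sampling error and contamination.} Let $Y_2=\pm1$ have control mean $0$ or $n^{-1/2}/2$, and treated mean $0$, with no missingness. The divergence is $(1+1/(4n))^n-1\le1$, which gives the term $n^{-1/2}$.

Next, for $\varepsilon>0$, let the control outcome be either identically zero, or equal to $\varepsilon^{-1/k}$ with probability $\varepsilon$ and zero otherwise. Let the treated outcome be zero. Both hypotheses allow the same observed law, and their ATEs differ by $\varepsilon^{1-1/k}$. These two-point models satisfy all the stated size constraints.

\emph{The size of the model.} We use a quantitative form of the argument of \citet{ritov}. Fix $0<z\le1$, $0<\alpha\le1/3$ and an integer $K'\ge e^{nz}$. Let $X=(X_1,\dots,X_{K'})$ consist of independent fair signs. Let $Y_1$ be Bernoulli$(z)$, independent of $X$ and always observed. Put $Y_2=z^{-1/k}Y_1\sigma$, where $\sigma$ is a sign. Consider the following hypotheses for the control group:
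\begin{align*}
j=0:&\quad\E(\sigma\mid X,Y_1)=\alpha/7,&&\pr(Y_2\text{ observed}\mid X,Y)=7/8;\\
1\le j\le K':&\quad\E(\sigma\mid X,Y_1)=\alpha X_j,&&\pr(Y_2\text{ observed}\mid X,Y)=(7+Y_1X_j)/8 .
\end{align*}
In the treatment group, $\sigma$ is an independent fair sign. Assumptions~\ref{a:mar}--\ref{a:mom} hold with $c=3/4$ and $\kappa=2$. The ATE is $-\alpha z^{1-1/k}/7$ for $j=0$, and is zero for $j\ge1$.

The likelihood ratio $\Lambda_j$ of one control record, for hypothesis $j$ against hypothesis $0$, is
\[
\Lambda_j=\begin{cases}
1,&Y_1=0,\\
1-X_j,&Y_1=1\text{ and }Y_2\text{ is missing},\\
1+X_j\,\dfrac{1/7+\alpha\sigma}{1+\alpha\sigma/7},&Y_1=1\text{ and }Y_2\text{ is observed}.
\end{cases}
\]
Under hypothesis $0$, $X$ is independent of the rest of the record. Hence $\E\Lambda_j\Lambda_l=1$ for $j\ne l$, and $\E\Lambda_j^2\le1+z$. For $n$ records, the uniform mixture over $j\ge1$ thus has divergence at most $(1+z)^n/K'\le1$ from hypothesis $0$. We conclude that
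\begin{equation}\label{e:low}
\mathcal R(\cP)\ge\alpha z^{1-1/k}/28 .
\end{equation}

For (a), take $K'=K-1$, $\alpha=1/3$ and $z=\min(1,n^{-1}\log K')$.

For (b) and (c), take $K'=\lceil e^{nz}\rceil$. Any two members of the model have squared distance at most $z(2\alpha)^2/(1-\alpha^2)\le9\alpha^2z$. So $D(u)=1$ for $u\ge3\alpha\sqrt z$, and $D(u)\le3+nz$ for all $u$. The entropy constraint therefore holds if $nz\le(3\alpha\sqrt z)^{-v}$. The choice $\alpha=1/3$, $z=n^{-2/(2+v)}$ in \eqref{e:low} gives (b). The choice $z=1$, $\alpha=n^{-1/v}/3$ gives (c). \qed

\section{Additional notes on Example~\ref{x:seq}}\label{s:entropy}

Here constants may depend on all the bounds in the example. Given $X$, the outcome $Y_t$ is a bounded shift of a linear combination of the errors with bounded coefficients. Its conditional $k$th moment is therefore bounded.

Let $g$ be an error density. By Markov's inequality, there is a constant $x_0$ such that $g$ gives mass at least $1/2$ to $[-x_0,x_0]$. If its mode exceeds $x_0$, then $g\ge1/(4x_0)$ between $x_0$ and the mode. So the mode is at most $5x_0$, and similarly at least $-5x_0$. For $|x|\ge10x_0$, monotonicity and the second moment give $g(x)\le(2/|x|)\,\pr(|e_s|\ge|x|/2)\le C|x|^{-3}$.

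Split the line into a central interval and dyadic intervals of lengths of order $2^j$. On the $j$th interval, $\sqrt g$ is a difference of two monotone functions bounded by $C2^{-3j/2}$. The monotone functions from $[0,1]$ to $[0,1]$ have $L^2$ entropy at most $C/u$ at radius $u$ \citep[Theorem~2.7.5]{vw}. By scaling, a cover of radius $u2^{-j/2}$ on the $j$th interval has log-cardinality at most $C2^{-j/2}/u$, and the zero function alone suffices for large $j$. Summing over $j$ shows that the error densities have Hellinger entropy at most $C/u$.

For fixed coefficients and $x$, the map from errors to outcomes is a bijection. The squared Hellinger distance between two models is then at most the sum of the squared distances between their error densities. For fixed error densities, unimodality gives $\int|g(y+b)-g(y)|\,dy\le2A_0|b|$. Changing the coefficients one visit at a time shows that the total variation distance is at most $C\sum_s\|\alpha_s-\alpha_s'\|$, uniformly in $x$. A coefficient grid with mesh of order $u^2$ thus adds at most $C\log(2/u)$ to the entropy. Hence $D(u)\le C/u$ for $u\le1$.

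\end{document}
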